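# A Greedy Proof of Sharp Identification with Set-Valued Control Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Kaido characterize the sharp identification region of a model with a *set-valued control function* by containment inequalities. Their proof delegates the hard direction to Artstein's theorem. This paper gives a direct proof: a greedy rule picks outcome values near the model's prediction, and expanding a square shows that the average of these picks converges to the observed distribution. No matching, duality, separation, or measurable selection theorem is used. Outcomes and covariates may have arbitrary distributions, and the prediction may be unbounded. We also show by example which notion of sharpness the theorem requires.

## 1 Introduction

The control function approach removes endogeneity by conditioning on a latent variable recovered from the data (Imbens and Newey, 2009). With a discrete treatment, the data often reveal only a set containing this variable. Han and Kaido (2024), henceforth HK, substitute that set into the outcome equation and obtain a random set of predicted outcomes. Their main result, Theorem 1, says that a parameter value is compatible with the data exactly when a family of conditional containment inequalities holds. Necessity is immediate. Sufficiency requires a selection of the random set that has the observed distribution, and HK obtain it by citing the theorem of Artstein (1983).

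This paper constructs the selection. We keep a running total of the discrepancy between past picks and the data. Each new pick nearly minimizes a cost that is linear in this total. The containment inequalities imply that the squared norm of the total grows by at most 6 per round. The average discrepancy therefore vanishes, and a weak limit of the averaged picks is the required selection. The argument takes about a page and needs no continuity of the structural function and no compactness of any support.

One qualification concerns the statement itself. In HK's proof, a parameter is compatible with the data if the observed conditional law is that of a selection of the predicted set. We prove the theorem in this sense, in full generality. HK's verbal definition can also be read as requiring a control variable given which the outcome error has the prescribed law. Under that reading the theorem is false. Section 4.2 gives counterexamples and proves a version that remains valid.

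This paper relates to the literature on couplings and selections. Results of Artstein's type have been derived from matching arguments (Artstein, 1983; Koperberg, 2024), from ordered couplings and transport duality (Norberg, 1992; Galichon and Henry, 2011), and from convex separation (Strassen, 1965; Castaldo and Marinacci, 2001). The separation approach is the closest to ours, and Appendix A compares the two. Recent identification results, such as those of Fankhauser and Peled (2026), combine countably many weighted test functions with separation and Artstein's theorem. We use similar test functions but neither theorem.

The individual devices are borrowed. The recursion and its quadratic estimate come from approachability (Blackwell, 1956) and herding (Welling, 2009; Chen, Welling, and Smola, 2010; Bach, Lacoste-Julien, and Obozinski, 2012). Lehrer (2003) uses approachability to reach the core of a finite cooperative game. Choosing the first suitable point of a countable dense set goes back to Kuratowski and Ryll-Nardzewski (1965). Appending covariates to the outcome is standard (Molchanov and Molinari, 2018). Our contribution is to combine these devices into a direct proof, which we have not seen elsewhere.

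## 2 Setup

We follow HK's notation. The outcome $Y\in\mathcal Y\subseteq\mathbb R^{d_Y}$ satisfies
$$Y=\mu(D,X,U),$$
where $\mu$ is Borel, $D$ is a treatment, $X$ collects covariates, and $U\in\mathbb R^{d_U}$ is latent. The researcher also observes a vector $Z$, typically of instruments. Write $S\equiv(D,X,Z)$, and let $P_0$ be the law of $(S,Y)$ on $\mathbb R^k$. The control variable $V$ is unobserved and lies in a Polish space $\mathcal V$. HK impose two assumptions.

**Assumption 1.** *$U\mid D,X,V\sim U\mid X,V$.*

**Assumption 2.** *Almost surely $V\in\mathbf V(S;\pi)$, where $\pi$ is a parameter and $s\mapsto\mathbf V(s;\pi)$ is a measurable map into the closed subsets of $\mathcal V$.*

Measurability has its usual meaning: $\{s:\mathbf V(s;\pi)\cap O\neq\emptyset\}$ is Borel for every open $O$.

Let $F$ denote the conditional law of $U$ given $(X,V)$. The structural parameter is $\theta\equiv(\mu,F,\pi)\in\Theta$. Any auxiliary restrictions on $\pi$ are written $\pi\in\Pi_r(P_0)$.

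## 3 Model Prediction

Let $\eta$ be uniform on $[0,1]^{d_U}$. Successive conditional quantiles give a Borel map $Q$ such that $Q(\eta;x,v)$ has law $F(\cdot|x,v)$. For $s=(d,x,z)$, put
$$g(s,\eta,v)\equiv\mu\big(d,x,Q(\eta;x,v)\big),\qquad
\mathbf Y(s,\eta)\equiv\operatorname{cl}\{g(s,\eta,v):v\in\mathbf V(s;\pi)\}.\tag{3.1}$$
The set $\mathbf Y$ is HK's prediction. Its *containment functional* is
$$\mathbb C_\theta(A|s)\equiv\int_{[0,1]^{d_U}}1\{\mathbf Y(s,\eta)\subseteq A\}\,d\eta,\qquad A\text{ closed}.\tag{3.2}$$
Lemma 1 in Appendix B shows that the integrand is measurable.

We take closures and closed sets in $\mathbb R^{d_Y}$. Because $Y$ and $g$ take values in $\mathcal Y$, using the relative topology of $\mathcal Y$ changes neither side of the theorem below.

**Remark 1.** HK write (3.1) with $v$ ranging over the values of measurable selections of $\mathbf V$, and they compute with the pointwise form given here. Our proof uses only that $\mathbf Y$ is a measurable closed-valued function of $(S,\eta)$, so it applies to either form.

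## 4 Identification

HK's proof summarizes the model by the condition $Y\in\mathbf Y$ almost surely. The condition is understood up to a coupling (their footnote 12), with $\eta$ uniform given $S$ (their equation (4.1)). The following definition records this.

**Definition 1 (Sharp Identification Region).** *The set $\Theta_I(P_0)$ consists of the $\theta\in\Theta$ with $\pi\in\Pi_r(P_0)$ for which some random vector $(S,Y,\eta)$ satisfies: (i) $(S,Y)\sim P_0$; (ii) $\eta$ is uniform and independent of $S$; and (iii) $Y\in\mathbf Y(S,\eta)$ almost surely.*

Such an $\eta$ can be attached to any given copy of $(S,Y)$ by drawing it from its conditional law on an enlarged probability space.

**Theorem 1 (HK, Theorem 1).** *Under Assumptions 1–2, a parameter $\theta\in\Theta$ belongs to $\Theta_I(P_0)$ if and only if $\pi\in\Pi_r(P_0)$ and*
$$P_0(Y\in A\mid S)\ge\mathbb C_\theta(A|S)\quad\text{a.s., for every closed }A.\tag{4.1}$$

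The assumptions serve only to define $\mathbf Y$. The proof, given in Appendix B.1, rests on the following construction.

### 4.1 A Greedy Construction

Let $W\equiv(S,\eta)$, where $S$ has its observed law and $\eta$ is uniform and independent of $S$. The prediction for the whole observable vector is the closed set
$$\mathbf T=\mathbf T(W)\equiv\{S\}\times\mathbf Y(S,\eta)\subseteq\mathbb R^k.$$
Suppose it is nonempty almost surely.

Fix an enumeration of $\mathbb Q^k$. Fix also a sequence $(\varphi_j)$ that is dense in the unit ball of $C_0(\mathbb R^k)$, the continuous functions vanishing at infinity with the supremum norm. The map $h\equiv(2^{-j}\varphi_j)_{j\ge1}$ from $\mathbb R^k$ to $\ell^2$ is continuous, and $\|h\|\le1$.

Start from $r_0=0$. In round $n\ge1$, define a cost and its infimum near the prediction:
$$f_n(t)\equiv\langle r_{n-1},h(t)\rangle,\qquad
M_n\equiv\inf\{f_n(q):q\in\mathbb Q^k,\ \operatorname{dist}(q,\mathbf T)<1/n\}.\tag{4.2}$$
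Pick
$$\xi_n\equiv\text{the first }q\in\mathbb Q^k\text{ with }\operatorname{dist}(q,\mathbf T)<1/n\text{ and }f_n(q)<M_n+1.\tag{4.3}$$
Then update the running total, integrating coordinatewise:
$$r_n\equiv r_{n-1}+E[h(\xi_n)]-\int h\,dP_0.\tag{4.4}$$

The vectors $r_n$ and the costs $f_n$ are nonrandom. Both $M_n$ and $\xi_n$ are obtained by countable operations from the measurable functions $\operatorname{dist}(q,\mathbf T(W))$, so they are measurable functions of $W$.

The proof also shows that the inequalities (4.1) can be replaced by a single sequence of numerical bounds.

**Corollary 1.** *Suppose $\pi\in\Pi_r(P_0)$ and $\mathbf V(S;\pi)\neq\emptyset$ almost surely. Then $\theta\in\Theta_I(P_0)$ if and only if $\|r_n\|^2\le6n$ for all $n$.*

### 4.2 The Meaning of Sharpness

Read literally, HK's Definition 3 asks for $(U,V)$ such that $Y=\mu(D,X,U)$, $V\in\mathbf V$, and $U\mid D,X,V\sim F(\cdot|X,V)$. This requirement neither follows from (4.1) nor implies it.

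**Example 1 (A Selection That Depends on $\eta$).** Let $S$ be constant, $\mathbf V=\{0,1\}$, and $Y=U$. In the true model, $U$ is uniform on $\{0,1,2\}$ and independent of $V$.

Consider the candidate under which $F(\cdot|v)$ is uniform on $\{v,v+1\}$. Then $Q(\eta;v)=v+1\{\eta\ge1/2\}$, so $\mathbf Y$ equals $\{0,1\}$ or $\{1,2\}$, each with probability $1/2$. Both sets have observed probability $2/3$, so (4.1) holds. Yet $U\mid V\sim F$ forces $P(Y=1)=1/2\neq1/3$, whatever the law of $V$. $\square$

**Example 2 (Dependence Between $U$ and $Z$).** Let $D$, $X$, and $V$ be constant, let $\mathbf V=\{V\}$, and let $Y=U=Z$ be Bernoulli$(1/2)$. Assumptions 1–2 hold. At the true parameter, however, $\mathbb C_\theta(\{1\}|Z=0)=1/2$, while $P_0(Y=1|Z=0)=0$. $\square$

Example 2 is ruled out by adding $Z$ to the conditioning variables on the left of Assumption 1, as HK do in effect in their applications. Example 1 is not: a selection of $\mathbf Y$ may choose $v$ after seeing $\eta$, which changes the law of $U$ given $V$.

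Let $\Theta_I^*(P_0)$ be the set of $\theta$ with $\pi\in\Pi_r(P_0)$ for which some $(S,Y,U,V)$ satisfies
$$(S,Y)\sim P_0,\qquad Y=\mu(D,X,U),\qquad V\in\mathbf V(S;\pi),\qquad U\mid S,V\sim F(\cdot|X,V).$$

**Proposition 1.** *(i) $\Theta_I^*(P_0)\subseteq\Theta_I(P_0)$, and the inclusion can be strict.*

*(ii) Let $\theta\in\Theta_I(P_0)$. Suppose that $\eta$ is scalar and $g(s,\eta,v)=1\{\eta\le p(s,v)\}$ with $0\le p\le1$. If $p(s,\cdot)$ attains its minimum and maximum over $\mathbf V(s;\pi)$ at Borel selections $v_L(s)$ and $v_U(s)$, then $\theta\in\Theta_I^*(P_0)$.*

## 5 Concluding Remarks

HK's characterization follows from a greedy rule, a quadratic estimate, and one weak limit. Because the proof does not use the form of $g$, it applies to any incomplete model whose prediction is a measurable closed subset of a Euclidean space, driven by observed covariates and a latent vector of known law. If the latent shock must also be independent of the control variable, the inequalities remain valid but may describe only an outer region.

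## References

Artstein, Z. (1983). Distributions of random sets and random selections. *Israel Journal of Mathematics* 46, 313–324.

Bach, F., S. Lacoste-Julien, and G. Obozinski (2012). On the equivalence between herding and conditional gradient algorithms. *International Conference on Machine Learning*.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1–8.

Castaldo, A., and M. Marinacci (2001). Random correspondences as bundles of random variables. *Second International Symposium on Imprecise Probabilities and Their Applications*.

Chen, Y., M. Welling, and A. Smola (2010). Super-samples from kernel herding. *Conference on Uncertainty in Artificial Intelligence*.

Fankhauser, M., and G. Peled (2026). Sharp identification for regressions with interval-observed and missing covariates. arXiv:2611.03345.

Galichon, A., and M. Henry (2011). Set identification in models with multiple equilibria. *Review of Economic Studies* 78, 1264–1298.

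Han, S., and H. Kaido (2024). Set-valued control functions. arXiv:2403.00347. Numbering refers to the version dated April 28, 2026.

Imbens, G. W., and W. K. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77, 1481–1512.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Koperberg, T. (2024). Couplings and matchings: Combinatorial notes on Strassen's theorem. *Statistics & Probability Letters* 209, 110089.

Kuratowski, K., and C. Ryll-Nardzewski (1965). A general theorem on selectors. *Bulletin de l'Académie Polonaise des Sciences* 13, 397–403.

Lehrer, E. (2003). Allocation processes in cooperative games. *International Journal of Game Theory* 31, 341–351.

Molchanov, I., and F. Molinari (2018). *Random Sets in Econometrics*. Cambridge University Press.

Norberg, T. (1992). On the existence of ordered couplings of random sets, with applications. *Israel Journal of Mathematics* 77, 241–264.

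Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 423–439.

Welling, M. (2009). Herding dynamical weights to learn. *International Conference on Machine Learning*.

## Appendix A: Comparison with Existing Proofs

HK's proof is brief because the theorem it cites is the assertion to be proved, stated for a general random set. The relevant comparison is therefore with proofs of that assertion.

The matching approach proves a finite marriage or flow theorem, discretizes both the random set and the target law while controlling the inequalities, and passes to a limit. The coupling approach topologizes the family of closed sets and applies a general coupling or duality theorem, which contains the difficulty.

The shortest complete approach we know is by separation. It has four parts:

1. A measurable selection theorem provides a selection that nearly minimizes a given cost.
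2. A comparison of level sets, the usual Choquet integral calculation, bounds its expected cost.
3. The Hahn–Banach theorem in a space of measures places $P_0$ in the closed convex hull of the laws of selections.
4. A compactness argument turns the approximation into an exact coupling.

Our proof keeps the elementary parts 2 and 4 and dispenses with both theorems. Part 1 becomes the definition (4.3): the picks need not lie in the predicted set, because the final limit puts them there. Part 3 becomes the one-line estimate (B.3), which tolerates an optimization error of 1 in every round. The random set is never discretized, and no topology on sets is needed.

## Appendix B: Proofs

Besides basic integration and conditional distributions, the proof of Theorem 1 uses three textbook facts about Borel probability measures on Euclidean spaces.

- **(F1)** If $P_n$ and $P$ are probability measures and $\int\varphi\,dP_n\to\int\varphi\,dP$ for every $\varphi\in C_0$, then $P_n\to P$ weakly and $(P_n)$ is tight.
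- **(F2)** Every tight sequence has a weakly convergent subsequence.
- **(F3)** Bounded continuous functions are dense in $L^1(m)$ for every probability measure $m$.

Measures are completed where necessary.

### B.1 Proof of Theorem 1

*Necessity.* If $Y\in\mathbf Y$ almost surely, then $1\{\mathbf Y\subseteq A\}\le1\{Y\in A\}$ almost surely. Taking expectations given $S$ yields (4.1), since $\eta$ is uniform and independent of $S$.

*Sufficiency.* Assume (4.1).

**Step 1: Integrate out the covariates.** The complements of finite unions of rational open balls form a countable class. Every closed $A$ is the decreasing limit of sets $A_j$ in this class, and
$$\mathbb C_\theta(A|s)\le\mathbb C_\theta(A_j|s),\qquad P_0(Y\in A_j|s)\downarrow P_0(Y\in A|s).$$
Hence (4.1) holds for all closed $A$ outside a single null set of $s$. Apply it to the sections $A=\{y:(s,y)\in B\}$ of a closed set $B\subseteq\mathbb R^k$, and integrate over $s$:
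$$P(\mathbf T\subseteq B)\le P_0(B).\tag{B.1}$$
Taking $B=\emptyset$ shows that $\mathbf T$ is nonempty almost surely, so the recursion (4.2)–(4.4) is defined.

**Step 2: Bound the cost of a pick.** The cost $f_n$ is bounded and continuous. Each point of $\mathbf T$ is a limit of rational points at distance less than $1/n$ from $\mathbf T$, so $f_n\ge M_n$ on $\mathbf T$. By (B.1), for every real $c$,
$$P(M_n\ge c)\le P\big(\mathbf T\subseteq\{f_n\ge c\}\big)\le P_0(f_n\ge c).$$
Thus $E[M_n]\le\int f_n\,dP_0$. Since $f_n(\xi_n)<M_n+1$,
$$\langle r_{n-1},\,r_n-r_{n-1}\rangle=E[f_n(\xi_n)]-\int f_n\,dP_0\le1.\tag{B.2}$$

**Step 3: Expand the square.** By (B.2) and $\|r_n-r_{n-1}\|\le2$,
$$\|r_n\|^2=\|r_{n-1}\|^2+2\langle r_{n-1},r_n-r_{n-1}\rangle+\|r_n-r_{n-1}\|^2\le\|r_{n-1}\|^2+6.\tag{B.3}$$
Hence $\|r_n\|^2\le6n$. Let $P_n$ be the average of the laws of $\xi_1,\dots,\xi_n$. Then
$$\int h\,dP_n-\int h\,dP_0=\frac{r_n}{n}\longrightarrow0.$$
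By density of $(\varphi_j)$ and (F1), $P_n\to P_0$ weakly and $(P_n)$ is tight.

**Step 4: Take a limit.** Let $m$ be the law of $W$, and let $\gamma_n$ be the average of the laws of $(W,\xi_1),\dots,(W,\xi_n)$. Its marginals are $m$ and $P_n$, so $(\gamma_n)$ is tight. By (F2), a subsequence converges weakly to a law $\gamma$ with marginals $m$ and $P_0$.

Fix $q\in\mathbb Q^k$ and put $u(w)\equiv\min\{1,\operatorname{dist}(q,\mathbf T(w))\}$. The triangle inequality and (4.3) give $u(W)-|q-\xi_i|<1/i$. Therefore, along the subsequence,
$$\int\big(u(w)-|q-t|\big)_+d\gamma
=\lim\int\big(u(w)-|q-t|\big)_+d\gamma_n
\le\lim\frac1n\sum_{i=1}^n\frac1i=0.$$
To justify the first equality, replace $u$ by a bounded continuous $u'$, for which it holds by weak convergence. The replacement changes each integral by at most $\|u-u'\|_{L^1(m)}$, because all these laws have first marginal $m$. By (F3), this error can be made arbitrarily small.

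Thus, for $\gamma$-almost every $(w,t)$,
$$\min\{1,\operatorname{dist}(q,\mathbf T(w))\}\le|q-t|\qquad\text{for all }q\in\mathbb Q^k.$$
Letting $q\to t$ gives $t\in\mathbf T(w)$, since $\mathbf T(w)$ is closed.

A random vector with law $\gamma$ therefore has the form $\big((S,\eta),(S,Y)\big)$ with $Y\in\mathbf Y(S,\eta)$ almost surely. Its marginals are $m$ and $P_0$, so it satisfies Definition 1. $\blacksquare$

### B.2 A Lemma

The following lemma only verifies that the objects above are defined. It is unnecessary if $\mathbf Y$ is assumed to be measurable from the outset.

**Lemma 1.** *For every open $O\subseteq\mathbb R^k$, the set $\{w:\mathbf T(w)\cap O\neq\emptyset\}$ and its sections at fixed $s$ are measurable for every completed Borel probability measure. Consequently, $\operatorname{dist}(q,\mathbf T)$ and the containment events in (3.2) and (B.1) are measurable.*

*Proof.* The graph of $\mathbf V$ is Borel, since its complement is the union of the sets $\{s:\mathbf V(s;\pi)\cap G=\emptyset\}\times G$ over a countable base of open sets $G\subseteq\mathcal V$. An open set meets the closure of a set if and only if it meets the set. Hence $\{w:\mathbf T(w)\cap O\ne\emptyset\}$ is the projection of the Borel set
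$$\{(s,\eta,v):v\in\mathbf V(s;\pi),\ (s,g(s,\eta,v))\in O\}.$$
A projection of a Borel subset of a product of Polish spaces is measurable for every completed Borel probability measure (Kechris, 1995, Theorem 21.10). The same argument applies with $s$ fixed. For the last claim, take $O$ to be a ball or the complement of a closed set. $\blacksquare$

### B.3 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* If $\theta\in\Theta_I(P_0)$, then (4.1) holds, and Steps 1–3 give the bound. Conversely, once $\|r_n\|^2\le6n$ is known, the remainder of the proof of Theorem 1 makes no use of (4.1). $\blacksquare$

*Proof of Proposition 1.* (i) Take $(S,Y,U,V)$ as in the definition of $\Theta_I^*(P_0)$, and draw a uniform $\eta$ independent of $(S,V)$. Given $(S,V)$, both $Q(\eta;X,V)$ and $U$ have law $F(\cdot|X,V)$. Hence $Y'\equiv g(S,\eta,V)$ satisfies $(S,Y')\sim P_0$ and $Y'\in\mathbf Y(S,\eta)$. Example 1 shows that the inclusion can be strict.

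(ii) Applying (4.1) to $A=\{1\}$ and $A=\{0\}$ gives, almost surely,
$$p(S,v_L(S))\le P_0(Y=1|S)\le p(S,v_U(S)).$$
Write the middle term as $a(S)\,p(S,v_L(S))+(1-a(S))\,p(S,v_U(S))$ for a Borel function $a$ with values in $[0,1]$. Given $S$, set $V=v_L(S)$ with probability $a(S)$ and $V=v_U(S)$ otherwise. Given $(S,V)$, draw $U$ from $F(\cdot|X,V)$. Then $(S,\mu(D,X,U))\sim P_0$, so $\theta\in\Theta_I^*(P_0)$. $\blacksquare$
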